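# A short proof of the error estimate for Tikhonov regularization with randomized SVD

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short and self-contained proof of the estimate of Xiang and Zou for the relative error of a Tikhonov solution computed by the randomized singular value decomposition (SVD). The setting is a real $m\times n$ matrix with $m\geqslant n$, sampled by $k+p\leqslant n$ Gaussian vectors with $p\geqslant 2$, a positive regularization parameter and a nonzero regularized solution. The low-rank approximation error is bounded by adding one more Gaussian vector, which reduces the problem to moments of scalar chi variables. The solution error is then read off from one exact identity. Neither least-squares perturbation theory nor any estimate for the singular values of a random matrix is needed. The argument also removes the second-order remainder from the original estimate and lowers its failure probability from $3p^{-p}$ to $p^{-p}$.

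## 1. Introduction

Let $Ax=b$ be a linear system obtained by discretizing an inverse problem, where $A\in\mathbb{R}^{m\times n}$, $m\geqslant n$, has the singular values $\sigma_1\geqslant\cdots\geqslant\sigma_n$. Its Tikhonov solution with parameter $\mu>0$ is

$$x_\mu=\operatorname{argmin}_x\{\|Ax-b\|^2+\mu^2\|x\|^2\}. \tag{1}$$

For large systems, Xiang and Zou [14] proposed to replace $A$ in (1) by its randomized SVD approximation $\tilde A$, built from $k+p\leqslant n$ Gaussian samples. This gives an approximate solution $\hat x_\mu$. Their main result [14, theorem 1] states that, for $p\geqslant4$ and $x_\mu\neq0$,

$$\frac{\|\hat x_\mu-x_\mu\|}{\|x_\mu\|}\leqslant C\,(2\kappa\sec\theta+\kappa^2\tan\theta)\,\sigma_{k+1}+O(\sigma_{k+1}^2) \tag{2}$$

with probability at least $1-3p^{-p}$. Here $C=c/\sigma_1$, and

$$c=1+6\sqrt{(k+p)p\log p}+3\sqrt{(k+p)(n-k)}, \tag{3}$$

$$\kappa=\sqrt{\sigma_1^2+\mu^2}\left(\frac{\mu}{\sigma_n^2+\mu^2}+\max_{1\leqslant i\leqslant n}\frac{\sigma_i}{\sigma_i^2+\mu^2}\right),\qquad \sin\theta=\frac{\sqrt{\|b-Ax_\mu\|^2+\mu^2\|x_\mu\|^2}}{\|b\|}. \tag{4}$$

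The proof in [14] combines a condition number estimate with two quoted theorems. One is the first-order perturbation bound for least-squares problems [6, theorem 5.3.1], which requires a sufficiently small perturbation. The other is the tail bound of Halko, Martinsson and Tropp for $\|A-\tilde A\|$ [7, corollary 10.9], and most of the difficulty lies there. Its proof uses a deterministic bound for the projection error, Gordon's inequality, Gaussian concentration, and two tail bounds for the pseudoinverse of a Gaussian matrix. One of these two comes from the analysis of the Wishart eigenvalue density by Chen and Dongarra [2].

Several other analyses of the randomized SVD are available. Witten and Candès [13] identified the worst-case spectral error by a monotonicity and limiting argument; their explicit upper bounds again use [2]. Tropp and Webber [11] worked with parallel sums and inverse Wishart matrices, and Epperly and Webber [5] recently obtained sharp mean-square bounds in the Frobenius norm. For inverse problems, Ito and Jin [8] studied a modified regularized solution under a source condition, taking the bound on $\|A-\tilde A\|$ from [7].

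We shall prove (2), without its remainder, from two elementary lemmas. The first tests $A-\tilde A$ on one additional Gaussian vector, and combines all $k+p+1$ vectors so as to cancel the $k$ leading singular directions. The second subtracts the two normal equations. The only outside facts required are basic properties of the SVD and of Gaussian vectors, and Stirling's lower bound for the gamma function.

The individual devices have earlier sources. Testing a matrix norm on a random vector goes back to Dixon [4], and the use of further samples as test vectors underlies the a posteriori estimator in [7, section 4.3]. Sankar, Spielman and Teng [10] used a test vector to bound the inverse of a Gaussian matrix. Its extension to pseudoinverses by Bürgisser and Cucker [1] is the closest precedent we know for our first lemma. Cancelling the leading directions is the idea behind the deterministic bounds in [7, 9], and exchanging a random subspace for a random vector is familiar from [3]. The separate treatment of the null space in our second lemma is in the spirit of Wedin [12]. Our contribution is to apply the test vector to the approximation error itself, so that no pseudoinverse appears, and to combine this with an exact formula for the solution error.

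## 2. Algorithm and notation

### 2.1. Randomized SVD

Throughout, $A\in\mathbb{R}^{m\times n}$ is fixed with $m\geqslant n$, and $k\geqslant1$, $p\geqslant2$ are integers with $l=k+p\leqslant n$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathcal R(\cdot)$ for the range. For symmetric matrices, $X\succeq Y$ means that $X-Y$ is positive semidefinite. The algorithm analyzed in [14] is the following one from [7].

**Algorithm 1 (RSVD).**

1. Draw $\Omega\in\mathbb{R}^{n\times l}$ with independent standard normal entries.
2. Factorize $A\Omega=QR$, where $Q\in\mathbb{R}^{m\times l}$ has orthonormal columns.
3. Obtain an SVD of $\tilde A=QQ^TA$ from that of the small matrix $Q^TA$.

Let $P$ be the orthogonal projector onto $\mathcal R(A\Omega)$. Almost surely $A\Omega$ has rank $\min\{l,\operatorname{rank}A\}$, so either $QQ^T=P$ or $QQ^TA=A=PA$. We may therefore write

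$$\tilde A=PA,\qquad D=A-\tilde A=(I-P)A,$$

and we note that $D\Omega=0$.

### 2.2. Regularized solutions

Besides $\mu>0$, we allow $\mu=0$ when $A$ has full column rank. Thus $\mu\geqslant 0$ is called *admissible* if $\sigma_n^2+\mu^2>0$, and we set

$$\alpha=\sqrt{\sigma_n^2+\mu^2},\qquad \beta=\sqrt{\sigma_1^2+\mu^2},\qquad \kappa_0=\beta/\alpha .$$

The approximate solution $\hat x_\mu$ minimizes $\|\tilde Ax-b\|^2+\mu^2\|x\|^2$. If $\mu=0$, we take the minimizer of least norm, as in [14, equation (6)]. With $r=b-Ax_\mu$, the normal equations read

$$A^Tr=\mu^2x_\mu,\qquad (\tilde A^T\tilde A+\mu^2I)\hat x_\mu=\tilde A^Tb, \tag{5}$$

and in all cases $\hat x_\mu\in\mathcal R(\tilde A^T)$.

## 3. Error estimates

We first estimate $D$, then the solution error for a given $D$, and finally combine the two.

Let $\chi_j$ denote the length of a standard Gaussian vector in $\mathbb{R}^j$, and put $\gamma_j=\mathbb{E}\chi_j^p$. The formula $\mathbb{E}\chi_j^q=2^{q/2}\Gamma(\frac{j+q}{2})/\Gamma(\frac j2)$, valid for $q>-j$, gives

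$$\mathbb{E}\chi_{j+p}^{-p}=1/\gamma_j,\qquad \gamma_j^2\leqslant(j+p-1)^p,\qquad \gamma_1^2\geqslant(p/\mathrm e)^p. \tag{6}$$

The first relation is immediate. The second follows from $\gamma_j^2\leqslant\mathbb{E}\chi_j^{2p}=j(j+2)\cdots(j+2p-2)$ and the arithmetic–geometric mean inequality. For the third, Stirling's bound $\Gamma(s)\geqslant\sqrt{2\pi}\,s^{s-1/2}\mathrm e^{-s}$ at $s=(p+1)/2$ yields $\gamma_1^2\geqslant2(p+1)^p\mathrm e^{-p-1}$, and $2(1+1/p)^p\geqslant4>\mathrm e$.

**Lemma 1.** *Let $c_0=\mathrm e\sqrt{(k+p)(n-k+p-1)}$. Then $\|D\|\leqslant c_0\sigma_{k+1}$ with probability at least $1-p^{-p}$.*

**Proof.** Let $g\in\mathbb{R}^n$ be a standard Gaussian vector independent of $\Omega$. If $v$ is a leading right singular vector of $D$, then $\|Dg\|\geqslant\|D\|\,|v^Tg|$. Given $\Omega$, the variable $v^Tg$ is standard normal, so

$$\gamma_1\,\mathbb{E}\|D\|^p\leqslant\mathbb{E}\|Dg\|^p. \tag{7}$$

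Now set $G=[\Omega,g]\in\mathbb{R}^{n\times(l+1)}$. Let $[V_1,V_2]$ be the orthogonal matrix of right singular vectors of $A$, with $V_1$ holding the first $k$ of them. Then $G_1=V_1^TG$ and $G_2=V_2^TG$ are independent standard Gaussian matrices. Let $\Pi$ be the orthogonal projector onto the null space of $G_1$, which almost surely has dimension $p+1$. Put $t=\|\Pi e_{l+1}\|$, where $e_{l+1}$ is the last coordinate vector.

To find the law of $t$, take an independent standard Gaussian vector $w\in\mathbb{R}^{l+1}$. Given $\Pi$, the length $\|\Pi w\|$ is distributed as $\chi_{p+1}$. Given $w$, the ratio $\|\Pi w\|/\|w\|$ is distributed as $t$, because the law of the null space is rotation invariant. Hence $\chi_{p+1}$ has the law of the product $\chi_{l+1}t$ with independent factors. In particular $t>0$ almost surely, and by (6),

$$\mathbb{E}t^{-p}=\frac{\mathbb{E}\chi_{p+1}^{-p}}{\mathbb{E}\chi_{l+1}^{-p}}=\frac{\gamma_{k+1}}{\gamma_1}. \tag{8}$$

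The unit vector $z=\Pi e_{l+1}/t$ has last entry $t$ and satisfies $G_1z=0$. Since $D\Omega=0$, we obtain

$$t\,Dg=DGz=DV_2G_2z. \tag{9}$$

Here $\|DV_2\|\leqslant\|AV_2\|=\sigma_{k+1}$. Both $t$ and $z$ depend only on $G_1$, and given $G_1$ the vector $G_2z$ is standard Gaussian in $\mathbb{R}^{n-k}$. Therefore $\mathbb{E}\|Dg\|^p\leqslant\sigma_{k+1}^p\gamma_{n-k}\,\mathbb{E}t^{-p}$. Together with (6)–(8), this gives

$$\mathbb{E}\|D\|^p\leqslant\frac{\gamma_{k+1}\gamma_{n-k}}{\gamma_1^2}\,\sigma_{k+1}^p\leqslant\left(\frac{c_0\sigma_{k+1}}{p}\right)^p.$$

The assertion follows from Markov's inequality; if $\sigma_{k+1}=0$, then $D=0$ almost surely. □

The next estimate is deterministic. It uses only that $P$ is an orthogonal projector with $\mathcal R(P)\subseteq\mathcal R(A)$.

**Lemma 2.** *For every $b$ and every admissible $\mu$, we have*

$$\alpha^2\|x_\mu-\hat x_\mu\|\leqslant\|D\|\,\|r\|+\sigma_n^2\|x_\mu\|.$$

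**Proof.** For $y\in\mathcal R(P)\subseteq\mathcal R(A)$ we have $\|\tilde A^Ty\|=\|A^Ty\|\geqslant\sigma_n\|y\|$. As $\mathcal R(\tilde A)\subseteq\mathcal R(P)$, every nonzero singular value of $\tilde A$ is at least $\sigma_n$. So, if $N$ is the orthogonal projector onto the null space of $\tilde A$, then

$$H:=\tilde A^T\tilde A+\mu^2I+\sigma_n^2N\succeq\alpha^2I.$$

Using (5), $N\hat x_\mu=0$ and $\tilde A^T\tilde A=\tilde A^TA$, we find

$$Hx_\mu=\tilde A^TAx_\mu+A^Tr+\sigma_n^2Nx_\mu,\qquad H\hat x_\mu=\tilde A^Tb.$$

Subtraction gives the identity

$$H(x_\mu-\hat x_\mu)=D^Tr+\sigma_n^2Nx_\mu,$$

and it remains to take norms. □

We can now prove the main result.

**Theorem 1.** *Let $A\in\mathbb{R}^{m\times n}$ with $m\geqslant n$, and let algorithm 1 be run with $k\geqslant1$, $p\geqslant2$ and $k+p\leqslant n$. With probability at least $1-p^{-p}$, the estimate*

$$\frac{\|\hat x_\mu-x_\mu\|}{\|x_\mu\|}\leqslant(\kappa_0+c_0\kappa_0^2\tan\theta)\frac{\sigma_{k+1}}{\sigma_1}\leqslant C\,(2\kappa\sec\theta+\kappa^2\tan\theta)\,\sigma_{k+1} \tag{10}$$

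*holds simultaneously for all $b$ and all admissible $\mu$ with $x_\mu\neq0$. Here $C=c/\sigma_1$, and $c$, $\kappa$ and $\theta\in[0,\pi/2)$ are given by (3) and (4). In particular, (2) holds with zero remainder.*

**Proof.** We work on the event of lemma 1, which involves neither $b$ nor $\mu$. Expanding $\|b\|^2=\|r+Ax_\mu\|^2$ and using $A^Tr=\mu^2x_\mu$, we see from (4) that

$$\|b\|^2\cos^2\theta=\|Ax_\mu\|^2+\mu^2\|x_\mu\|^2\leqslant\beta^2\|x_\mu\|^2. \tag{11}$$

The middle expression is positive, so $\theta<\pi/2$ and $\|r\|\leqslant\|b\|\sin\theta\leqslant\beta\|x_\mu\|\tan\theta$. Lemma 2 then yields

$$\frac{\|\hat x_\mu-x_\mu\|}{\|x_\mu\|}\leqslant c_0\sigma_{k+1}\frac{\beta}{\alpha^2}\tan\theta+\frac{\sigma_n^2}{\alpha^2}.$$

Since $\beta\geqslant\sigma_1$ and $\sigma_n\leqslant\min\{\alpha,\sigma_{k+1}\}$, we have

$$\frac{\beta}{\alpha^2}\leqslant\frac{\kappa_0^2}{\sigma_1},\qquad \frac{\sigma_n^2}{\alpha^2}\leqslant\frac{\sigma_{k+1}}{\alpha}\leqslant\frac{\kappa_0\sigma_{k+1}}{\sigma_1}.$$

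This proves the first inequality in (10). For the second, taking $i=n$ in (4) shows that $\kappa\geqslant\beta(\mu+\sigma_n)/\alpha^2\geqslant\kappa_0$. Moreover, $\mathrm e<3<6\sqrt{\log2}$ implies

$$1\leqslant c_0\leqslant\mathrm e\sqrt{(k+p)(n-k)}+\mathrm e\sqrt{(k+p)p}\leqslant c.$$

As $\sec\theta\geqslant1$, the proof is complete. □

Because a single event serves for all $\mu$, the theorem also applies when $\mu$ is selected from the computed SVD, for example by the L-curve rule used in [14]. The following two remarks are not needed for its proof.

**Remark 3.1.** The extension to noisy data in [14, remark 3.1] also holds without remainder. Let $\hat x_\mu^\delta$ be the approximate solution for data $b^\delta$ with $\|b^\delta-b\|\leqslant\delta\|b\|$. Then $\hat x_\mu^\delta-\hat x_\mu=H^{-1}\tilde A^T(b^\delta-b)$. From $H\succeq\tilde A^T\tilde A$ and $H\succeq\alpha^2I$ we get $\|H^{-1}\tilde A^T\|\leqslant1/\alpha$, so (11) gives

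$$\|\hat x_\mu^\delta-\hat x_\mu\|\leqslant\delta\kappa_0\sec\theta\,\|x_\mu\|.$$

If $\delta\leqslant C\sigma_{k+1}$, we may add this to the first bound in (10). On the same event, $\|\hat x_\mu^\delta-x_\mu\|/\|x_\mu\|$ is then still bounded by the last expression in (10).

**Remark 3.2.** The proof of lemma 1 can retain the decay of the singular values. Let $\tau^2=\sum_{i>k}\sigma_i^2$ and $X=\sum_{i>k}\sigma_i^2h_i^2$, with independent standard normal $h_i$. In (9) we have $\|DV_2G_2z\|\leqslant\|AV_2G_2z\|$, and given $G_1$ the right-hand side is distributed as $X^{1/2}$. Gaussian integration by parts shows that $\mathbb{E}X=\tau^2$ and, for $j\geqslant1$,

$$\mathbb{E}X^{j+1}=\tau^2\,\mathbb{E}X^j+2j\,\mathbb{E}\Big(X^{j-1}\sum_{i>k}\sigma_i^4h_i^2\Big)\leqslant(\tau^2+2j\sigma_{k+1}^2)\,\mathbb{E}X^j.$$

As in (6), it follows that $(\mathbb{E}X^{p/2})^2\leqslant(\tau^2+(p-1)\sigma_{k+1}^2)^p$. Using $\mathbb{E}X^{p/2}$ in place of $\sigma_{k+1}^p\gamma_{n-k}$, we conclude that

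$$\|A-\tilde A\|\leqslant\mathrm e\sqrt{(k+p)\big(\tau^2+(p-1)\sigma_{k+1}^2\big)}$$

with probability at least $1-p^{-p}$. This implies the bound from [7, corollary 10.9] that is quoted as lemma 1 in [14].

## 4. Concluding remarks

We have derived the error estimate of Xiang and Zou from a scalar moment calculation and one linear identity. The resulting bound has no remainder, needs no smallness condition on $A-\tilde A$, and holds on one event for all data and admissible parameters with $x_\mu\neq0$. Like the original estimate, it concerns Gaussian sampling with $m\geqslant n$, and it compares $\hat x_\mu$ with the Tikhonov solution rather than with the exact solution of the inverse problem. The Gaussian assumption enters the estimates only through lemma 1, so lemma 2 can be combined with any other bound for an orthogonal projection onto a subspace of $\mathcal R(A)$.
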